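\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\rC}{\mathsf{C}}
\newcommand{\rE}{\mathsf{E}}
\newcommand{\rF}{\mathsf{F}}
\newcommand{\rO}{\mathsf{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title[Differential energy port variables on slabs]{Stokes-Lagrange Subspaces with Differential Port Variables on Slabs of Arbitrary Dimension}
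\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maschke and van der Schaft associate with a maximally reciprocal operator on an interval a Lagrangian subspace whose boundary variables are given by a differential operator. We extend this theorem to slabs $(a,b)\times\RR^{d-1}$ for every $d$. The operator has constant coefficients and a symbol of full column rank at all complex points, and the slab is non-characteristic, which holds for almost every orientation. Neither the rank condition nor the condition on the slab can be omitted. The proof rests on a Darboux theorem: every unimodular real polynomial matrix with $\Psi(-y)^\top=-\Psi(y)$, in any number of variables, is congruent to the constant symplectic matrix. For $d\le3$ we give a necessary and sufficient condition, in terms of a rank, a signature and one minor, for an arbitrary constant coefficient reciprocal operator to have such port variables on a slab. This condition is not sufficient for any $d\ge4$. The port variables yield a Hamiltonian with a local density and an energy balance.
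\end{abstract}

\maketitle

\section{Introduction}

A distributed port-Hamiltonian system exchanges energy with its environment through pairs of conjugate boundary variables \cite{SM02,LZM}. When the constitutive relations contain spatial derivatives, they contribute boundary variables of their own. Maschke and van der Schaft \cite{MS}, following \cite{SM21}, consider on an interval the relations $x=P(\frac{d}{dz})\xi$, $e=S(\frac{d}{dz})\xi$ between the energy variable $x$, the co-energy variable $e$ and a latent variable $\xi$. They assume that $R=\col(P,S)$ is reciprocal and has full column rank at every complex point. Their main theorem provides a \emph{differential} operator $R_\partial$ such that the fields $R\xi$, together with the boundary values of $R_\partial\xi$, form a Lagrangian subspace, the \emph{Stokes-Lagrange subspace}. They leave higher-dimensional domains to future work.

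Bendimerad-Hohl, Haine, Lef\`evre and Matignon \cite{BHLM,BHLM2} have since defined Stokes-Lagrange structures in any dimension. There the boundary operators and their Green identity are among the assumptions, and they are exhibited for particular models such as plates and Maxwell's equations. The wave equation is analysed in \cite{AS}. Gernandt, Philipp, Preuster and Schaller \cite{GPPS} develop boundary triplets for relations in range representation and construct them from the coefficients in one dimension. Fischer and Reis \cite{FR} start from a given Lagrangian subspace of a Hilbert space. To our knowledge, none of these works decides for which operators in several variables an operator $R_\partial$ exists.

The difficulty is algebraic, and it is present already for a flat boundary. On an interval, integration by parts produces a constant skew-symmetric matrix, and $R_\partial$ is read off from its symplectic normal form. In dimension $d$ it produces a matrix of tangential differential operators, that is, a polynomial matrix in $d-1$ variables. Such a matrix need not have a symplectic normal form.

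In this paper we consider constant coefficient operators $R$ and $R_\partial$ on slabs $(a,b)\times\RR^{d-1}$. Curved boundaries are not treated. There are two main results.
\begin{itemize}
\item Under the rank hypothesis of \cite{MS}, an operator $R_\partial$ exists on every non-characteristic slab, in every dimension (Theorem \ref{thm:main}). We also find the number of port variables and all possible choices of them. For $d=1$ the condition on the slab is void, and one recovers the theorem of \cite{MS}.
\item For $d\le 3$ we remove both hypotheses and characterize the reciprocal operators for which $R_\partial$ exists (Theorem \ref{thm:three}). The criterion fails for every $d\ge4$.
\end{itemize}

Both results rest on a Darboux theorem for polynomial matrices with the involution $y\mapsto-y$ (Theorem \ref{thm:darboux}). Its one-variable case is known, see \cite{Dj,DS}, and a version with additional symplectic blocks follows from Karoubi's homotopy invariance of Witt groups, see \cite{Knus}. We need the version without additional blocks, since these would be boundary variables not determined by the fields. Our proof follows the scheme of Horrocks and Quillen \cite{Ho,Qu,Lam}, which was adapted to isotropic quadratic forms by Ojanguren \cite{Oj}, see also \cite[Chap.~VII]{Knus}. In those adaptations the involution fixes the variables, while here it reverses all of them.

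Section \ref{sec:rem} recalls the polynomial calculus and the results quoted from algebra. Section \ref{sec:def} defines port operators and gives examples. Section \ref{sec:alg} contains the factorization theorems, and Section \ref{sec:main} the results on Stokes-Lagrange subspaces. The Hamiltonian and its balance equation are given in Section \ref{sec:ham}.

\section{Reminder on polynomial matrices and Hermitian forms}\label{sec:rem}

\subsection{The boundary matrix of a reciprocal operator}

Let $k=d-1\ge0$, let $a<b$ be real and let $\Omega=(a,b)\times\RR^k$, with points $(z_1,z')$. The indeterminate $s$ stands for $\partial_1=\partial/\partial z_1$, and $y=(y_1,\dots,y_k)$ for the tangential derivatives $\partial'$. Polynomial matrices are real unless stated otherwise, and the same letter denotes the associated differential operator. The \emph{generic rank} is the rank over the field of rational functions. We write
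\[
K^*(y)=K(-y)^\top,\qquad \Theta_p=\begin{pmatrix}0&-I_p\\ I_p&0\end{pmatrix},
\]
and ${}^H$ for the conjugate transpose of a complex matrix. Thus $K^*(i\omega)=K(i\omega)^H$ for $\omega\in\RR^k$.

\begin{definition}
A $2n\times n$ polynomial matrix $R=\col(P,S)$ is \emph{reciprocal} if
\[
R(-s,-y)^\top\Theta_nR(s,y)=0 .
\]
It is \emph{maximally reciprocal} if moreover $\rank R(s,y)=n$ for all $(s,y)\in\CC^d$.
\end{definition}

Let $R$ be reciprocal, let $M\ge1$ bound its degree in $s$, and put $Z(s)=\col(I_n,sI_n,\dots,s^{M-1}I_n)$. As in \cite{WT,MS}, division by $\zeta+\eta$ gives a unique $Mn\times Mn$ polynomial matrix $\Psi(y)$ with
\begin{equation}\label{eq:Psi}
R(\zeta,-y)^\top\Theta_nR(\eta,y)=(\zeta+\eta)\,Z(\zeta)^\top\Psi(y)Z(\eta).
\end{equation}
We call $\Psi$ the \emph{boundary matrix}. Transposing \eqref{eq:Psi} shows that $\Psi^*=-\Psi$. Increasing $M$ only adds zero rows and columns. For $\xi_1,\xi_2\in C_c^\infty(\RR^d,\RR^n)$, equation \eqref{eq:Psi} gives Green's formula
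\begin{equation}\label{eq:green}
\int_\Omega(R\xi_1)^\top\Theta_nR\xi_2\,dz=\Big[\int_{\RR^k}(Z\xi_1)^\top\,\Psi(\partial')Z\xi_2\,dz'\Big]_a^b .
\end{equation}
The restrictions of $Z\xi$ to the two faces can be prescribed independently in $C_c^\infty(\RR^k,\RR^{Mn})$.

\subsection{Hermitian forms}

Let $\rA$ be a commutative ring with involution, and let ${}^*$ act on matrices by the involution and transposition. A matrix $\Psi$ is \emph{skew-Hermitian} if $\Psi^*=-\Psi$. Its \emph{congruent} matrices are the $G^*\Psi G$ with $G$ invertible over $\rA$. It is \emph{hyperbolic over $\rA$} if it is congruent to some $\Theta_p$. A basis with Gram matrix $\Theta_p$ is called \emph{symplectic}.

Besides Witt's cancellation theorem over fields \cite{Sch}, we use the following results. All fields have characteristic zero.
\begin{enumerate}
\item[(F1)] (Quillen, Suslin; see \cite{Qu,Lam}.) Finitely generated projective modules over $\RR[y]$ are free.
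\item[(F2)] (Harder; see \cite[Chap.~VII]{Lam}.) If $\rF_0$ is a field, a symmetric matrix in $\GL_r(\rF_0[\lambda])$ is congruent over $\rF_0[\lambda]$ to a constant one.
\item[(F3)] (Jacobson; see \cite[Chap.~10]{Sch}.) Two nondegenerate Hermitian forms over a quadratic field extension $\rF/\rF_0$ are isometric if their \emph{trace forms} $v\mapsto h(v,v)$ are isometric quadratic forms over $\rF_0$.
\item[(F4)] (Elman and Lam \cite{EL}.) Over a field of transcendence degree at most two over $\RR$, nondegenerate quadratic forms are classified by dimension, discriminant, Clifford invariant and the signatures at all orderings.
\item[(F5)] (Artin, Lang; see \cite[Chap.~4]{BCR}.) The signs of finitely many nonzero rational functions at an ordering of $\RR(v_1,\dots,v_k)$ are attained simultaneously on a nonempty open subset of $\RR^k$.
\end{enumerate}

\section{Differential port variables and motivating examples}\label{sec:def}

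\subsection{Port operators}

For $p\ge0$ consider the space $\mathcal C=L^2(\Omega,\RR^{2n})\times L^2(\RR^k,\RR^{2p})^2$. Its elements are written $c=(w,u)$, where $w=\col(x,e)$ and $u=\col(\chi_\partial,\varepsilon_\partial)$ has one value $u(a)$, $u(b)$ on each face. It carries the alternate form
\begin{equation}\label{eq:form}
\llbracket c_1,c_2\rrbracket=\int_\Omega w_1^\top\Theta_nw_2\,dz-\Big[\int_{\RR^k}u_1^\top\Theta_pu_2\,dz'\Big]_a^b .
\end{equation}
A subspace $\cL$ is \emph{isotropic} if $\cL\subset\cL^\perp$ and \emph{Lagrangian} if $\cL=\cL^\perp$, where $\perp$ refers to \eqref{eq:form}. The form is represented by a bounded invertible operator, so $\cL^{\perp\perp}$ is the closure of $\cL$.

\begin{definition}\label{def:port}
Let $R$ be reciprocal and let $R_\partial=\col(P_\partial,S_\partial)$ be a $2p\times n$ polynomial matrix in $(s,y)$. Let $\cL$ be the closure in $\mathcal C$ of
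\[
\big\{\big(R\xi|_\Omega,\ R_\partial\xi|_{\partial\Omega}\big)\ :\ \xi\in C_c^\infty(\RR^d,\RR^n)\big\}.
\]
We call $R_\partial$ a \emph{port operator} for $R$, and $\cL$ its \emph{Stokes-Lagrange subspace}, if $\cL$ is Lagrangian and $(0,u)\in\cL$ implies $u=0$.
\end{definition}

\begin{note}
The last condition says that the fields $(x,e)$ determine the port variables. It corresponds to the minimality of the factorization in \cite{MS}. For $d=1$, the space $\cL$ is the closure of the subspace of \cite{MS}, in which $\xi$ ranges over $H^M$. The closure is needed even then, because Lagrangian subspaces are closed. For instance, if $P=I_2$ and $S=\diag(-s^2,1)$, the second component of $\xi$ must be allowed to range over $L^2$.
\end{note}

\subsection{Motivating examples}

In the familiar models a port operator can be found by hand.

\begin{example}\label{ex:nonlocal}
The nonlocal law $x=(1-\mu\Delta)\xi$, $e=T\xi$ with $\mu,T>0$ is the multidimensional form of the nonlocal rod law in \cite{MS}. Here $Z(\zeta)^\top\Psi Z(\eta)=T\mu(\zeta-\eta)$, and one may take $P_\partial=\mu s$, $S_\partial=-T$.
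\end{example}

\begin{example}\label{ex:plate}
For the bending of a Kirchhoff plate, $d=2$, $P=1$ and $S=(s^2+y^2)^2$. Then $Z(\zeta)^\top\Psi Z(\eta)=(\zeta-\eta)(\zeta^2+\eta^2+2y^2)$. For any real $\nu$ one may take
\[
P_\partial=\col(1,\ s),\qquad S_\partial=\col\big(s^3+(2-\nu)y^2s,\ -s^2-\nu y^2\big).
\]
These are the deflection, the slope, the effective shear force and the bending moment.
\end{example}

In both cases the port property follows from Proposition \ref{prop:red} below. The next example shows that in general the boundary matrix has no special structure.

\begin{example}\label{ex:univ}
Let $\Psi_0(y)$ be any skew-Hermitian $n\times n$ polynomial matrix. Both
\[
R_1=\col\big(I_n,\,-s\Psi_0(y)\big)\qquad\text{and}\qquad R_2=\col\big(sI_n,\,-\Psi_0(y)\big)
\]
are reciprocal of generic rank $n$, and both have boundary matrix $\Psi_0$. The operator $R_1$ is always maximally reciprocal. The operator $R_2$ is maximally reciprocal exactly when $\Psi_0\in\GL_n(\RR[y])$.
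\end{example}

\section{Symplectic factorization of polynomial matrices}\label{sec:alg}

We first factorize over principal ideal domains, then treat unimodular matrices in any number of variables, and finally arbitrary matrices in at most two variables.

\subsection{Principal ideal domains}

The following lattice argument is classical.

\begin{lemma}\label{lem:pid}
Let $\rA\supset\mathbb Q$ be a principal ideal domain with involution and with field of fractions $\rF$. If $\Psi\in\rA^{2p\times2p}$ is hyperbolic over $\rF$, then $\Psi=G^*\Theta_pG$ for some $G\in\rA^{2p\times2p}$. If $\Psi$ is invertible over $\rA$, so is $G$.
\end{lemma}

\begin{proof}
Put $\beta(v,w)=v^*\Psi w$ and $\Lambda=\rA^{2p}$. We show by induction on $p$ that $\Lambda$ lies in the $\rA$-span of a symplectic basis of $\rF^{2p}$. Then $G$ is the matrix of this inclusion.

Let $p\geq1$ and choose $v\ne0$ in $\rF^{2p}$ with $\beta(v,v)=0$. The fractional ideal $\beta(v,\Lambda)$ is nonzero and principal, so after rescaling $v$ it equals $\rA$. Then $\beta$ takes values in $\rA$ on $\Lambda'=\Lambda+\rA v$. Choose $w\in\Lambda$ with $\beta(v,w)=1$. Replacing $w$ by $w+\frac12\beta(w,w)v\in\Lambda'$, we also have $\beta(w,w)=0$. Hence $\Lambda'$ is the orthogonal sum of $\rA w+\rA v$ and a free module of rank $2p-2$. By Witt cancellation the latter is hyperbolic over $\rF$, and the induction hypothesis applies to it. The last assertion follows by taking determinants.
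\end{proof}

\subsection{Unimodular matrices}

The induction on the number of variables requires a general field of coefficients.

\begin{proposition}\label{prop:QS}
Let $\KK$ be a field of characteristic zero with an involution, possibly trivial. Extend the involution to $\rB=\KK[y_1,\dots,y_k]$ by $y_j^*=-y_j$. If $\Psi\in\GL_{2p}(\rB)$ is hyperbolic over the field of fractions of $\rB$, then it is hyperbolic over $\rB$.
\end{proposition}

\begin{proof}
We use induction on $k$, for all $\KK$ simultaneously. The case $k=0$ is trivial. Let $k\ge1$, and put $\Theta=\Theta_p$, $t=y_1$ and $\rC=\KK[y_2,\dots,y_k]$, so that $\rB=\rC[t]$. The induction hypothesis for the field $\KK(t)$ gives
\[
\Psi=G^*\Theta G,\qquad G\in\GL_{2p}\big(\KK(t)[y_2,\dots,y_k]\big).
\]
Let $\rC_0$ be the ring of fixed elements of $\rC$, let $\mathfrak m$ be a maximal ideal of $\rC_0$, and put $\rO=(\rC_0\setminus\mathfrak m)^{-1}\rC$. Steps 1 to 3 show that $\Psi$ is hyperbolic over $\rO[t]$.

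The ring $\rO$ is Noetherian. Its maximal ideals lie over $\mathfrak m$, so the involution permutes them transitively. If $\mathfrak r$ is their intersection, then $\kappa=\rO/\mathfrak r$ is either a field or a product of two fields interchanged by the involution. Put $\tau=1/t$, so that $\tau^*=-\tau$. We regard $G$ as a matrix over the Laurent series ring $\rO((\tau))$. A bar denotes reduction to $\rE=\kappa((\tau))$.

\emph{Step 1: $\bar\Psi=G_0^*\Theta G_0$ for some $G_0\in\GL_{2p}(\kappa[t])$.} If $\kappa$ is a field, then $\bar G\in\GL_{2p}(\kappa(t))$ and Lemma \ref{lem:pid} applies. Otherwise $\kappa$ has an idempotent $\iota$ with $\iota^*=1-\iota$, and we take $G_0=\iota\,\Theta^{-1}\bar\Psi+(1-\iota)I$.

\emph{Step 2: $\Psi=H^*\Theta H$ for some $H\in\GL_{2p}(\rO((\tau)))$ with $\bar H=G_0$.} Call $U$ unitary if $U^*\Theta U=\Theta$. The matrix $U_0=G_0\bar G^{-1}$ is unitary over $\rE$. It suffices to lift it to a unitary matrix $U$ over $\rO((\tau))$ and to put $H=UG$. For $X=X^*$ and $g$ invertible, the following matrices are unitary:
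\[
N_+(X)=\begin{pmatrix}I&X\\0&I\end{pmatrix},\qquad N_-(X)=\begin{pmatrix}I&0\\X&I\end{pmatrix},\qquad L(g)=\begin{pmatrix}g&0\\0&(g^*)^{-1}\end{pmatrix}.
\]

Let $\col(A_1,A_2)$ be the first block column of $U_0$. The fixed ring $\rE_0$ of $\rE$ is an infinite field; if $\rE$ has two factors, it projects isomorphically onto each. Every $p\times p$ matrix over $\rE$ is $X_1+\tau X_2$ with $X_1,X_2$ Hermitian. So an $\rE_0$-basis $(Y_j)$ of the Hermitian matrices spans all matrices over $\rE$. Since $\col(A_1,A_2)$ has rank $p$ over each factor of $\rE$, the polynomial $\det(A_1+\sum_j\lambda_jY_jA_2)$ in the $\lambda_j$ is nonzero over each factor. It therefore takes an invertible value at some point with coordinates in $\rE_0$. Thus $g=A_1+XA_2$ is invertible for some Hermitian $X$. Block elimination in the unitary matrix $N_+(X)U_0$ now gives
\[
U_0=N_+(-X)\,N_-(X')\,L(g)\,N_+(X'')
\]
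with $X'$ and $X''$ Hermitian.

A Hermitian matrix is lifted by taking the Hermitian part of any lift. The matrix $g$ is a product of elementary matrices, which lift, and of $\diag(\det g,1,\dots,1)$. It remains to lift $\det g$ to a unit. Every lift to $\rO$ of a unit of $\kappa$ is a unit, so it is enough that $\det g\in\tau^\nu\kappa[[\tau]]^\times$ for some integer $\nu$.

This is clear if $\kappa$ is a field. Otherwise let $\nu_1,\nu_2$ be the orders in $\tau$ of the two components of $\det g$. The first component of $\det U_0=\det g/(\det g)^*$ has order $\nu_1-\nu_2$. On the other hand $\det G_0\in\kappa^\times$. Also $\det G\in\KK(t)^\times$ has order zero, because $(\det G)^*\det G=\det\Psi\in\KK^\times$. Hence $\nu_1=\nu_2$, and the lift exists.

\emph{Step 3: $W^*\Psi W=\Theta$ for some $W\in\GL_{2p}(\rO[t])$.} Consider the $\rO$-module
\[
Q=\rO((\tau))^{2p}\big/\big(H\,\rO[t]^{2p}+\tau\,\rO[[\tau]]^{2p}\big).
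\]
We have $\rO((\tau))^{2p}=H\,\rO[t]^{2p}+\tau H\,\rO[[\tau]]^{2p}$, and the second summand lies in $\tau^{-N}\rO[[\tau]]^{2p}$ for some $N$. So $Q$ is finitely generated. Since $\mathfrak r$ is finitely generated, $\mathfrak r\,\rO((\tau))$ is the kernel of the reduction to $\rE$. Moreover $\bar H\kappa[t]^{2p}=\kappa[t]^{2p}$ by Step 2. Therefore $Q/\mathfrak rQ=0$, and $Q=0$ by Nakayama's lemma.

Consequently there is a matrix $W$ over $\rO[t]$ with $HW\in I+\tau\,\rO[[\tau]]^{2p\times2p}$. Then
\[
W^*\Psi W=(HW)^*\Theta(HW)\in\Theta+\tau\,\rO[[\tau]]^{2p\times2p}.
\]
The left side is a polynomial in $t$, so it equals $\Theta$. Taking determinants shows that $W$ is invertible over $\rO[t]$.

\emph{Step 4: patching.} We display only the dependence on $t$. Let $\mathfrak a$ be the set of $c\in\rC_0$ such that $\Psi(\alpha t)$ and $\Psi(\alpha't)$ are congruent over $\rB$ whenever $\alpha,\alpha'\in\rC_0$ and $\alpha-\alpha'\in c\,\rC_0$. By transitivity of congruence, $\mathfrak a$ is an ideal.

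Given $\mathfrak m$, the matrices $W$ and $W^{-1}$ have entries in $\rC[1/c][t]$ for some $c\in\rC_0\setminus\mathfrak m$. Let $\lambda,\mu$ be indeterminates fixed by the involution, and put $V(\lambda,\mu)=W(\lambda t)W((\lambda+\mu)t)^{-1}$. Then
\[
\Psi((\lambda+\mu)t)=V(\lambda,\mu)^*\,\Psi(\lambda t)\,V(\lambda,\mu),\qquad V(\lambda,0)=I .
\]
By the second identity, $V(\lambda,c^N\mu)$ has entries in $\rB[\lambda,\mu]$ for large $N$. By the first, it is invertible over this ring. Substituting elements of $\rC_0$ for $\lambda$ and $\mu$ gives $c^N\in\mathfrak a$.

Thus $\mathfrak a$ lies in no maximal ideal, so $1\in\mathfrak a$, and $\Psi(t)$ is congruent to $\Psi(0)\in\GL_{2p}(\rC)$. Step 3 at $t=0$ shows that $\Psi(0)$ is hyperbolic over the field of fractions of $\rC$. By the induction hypothesis it is hyperbolic over $\rC$.
\end{proof}

For real coefficients the hypothesis over the field of fractions always holds.

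\begin{thm}[Darboux form]\label{thm:darboux}
Let $\Psi\in\GL_r(\RR[y_1,\dots,y_k])$ satisfy $\Psi(-y)^\top=-\Psi(y)$. Then $r=2p$ is even and $\Psi(y)=G(-y)^\top\Theta_pG(y)$ for some $G\in\GL_r(\RR[y_1,\dots,y_k])$.
\end{thm}

\begin{proof}
The real matrix $\Psi(0)$ is skew-symmetric and invertible. So $r$ is even and $\Psi(0)$ is hyperbolic over $\RR$. Let $k\ge1$, let $\rF=\RR(y)$, and let $\rF_0$ be the fixed field. With an indeterminate $\lambda$ fixed by the involution, $y_1\Psi(\lambda y)$ is a Hermitian matrix in $\GL_r(\rF[\lambda])$. The trace pairing of $\rF/\rF_0$ is nondegenerate, so the trace form of this matrix is given by a symmetric matrix in $\GL_{2r}(\rF_0[\lambda])$. By (F2) its values at $\lambda=0$ and $\lambda=1$ are isometric. By (F3), $\Psi(y)$ and $\Psi(0)$ are congruent over $\rF$. Now apply Proposition \ref{prop:QS}.
\end{proof}

\subsection{Arbitrary matrices in at most two variables}

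Let $\Psi(y)$ be a skew-Hermitian polynomial matrix of generic rank $r$. A \emph{minimal factorization} of $\Psi$ is an identity
\[
\Psi=K^*\Theta_pK,\qquad K\text{ polynomial with $2p$ rows and of generic rank }2p .
\]
It forces $r=2p$. Being skew-Hermitian, $\Psi$ has a nonsingular principal submatrix $\Psi_0$ of order $r$. Fix one, and put $\det\Psi_0=1$ if $r=0$. Consider the conditions
\begin{enumerate}
\item[(S)] for almost every $\omega\in\RR^k$, the Hermitian matrix $i\Psi(i\omega)$ has equally many positive and negative eigenvalues;
\item[(N)] $\det\Psi_0(y)=g(y)g(-y)$ for some real polynomial $g$.
\end{enumerate}

\begin{proposition}\label{prop:two}
Conditions {\rm(S)} and {\rm(N)} are necessary for a minimal factorization. If $k\le2$ they are sufficient. If $k=1$, then {\rm(S)} implies {\rm(N)}. If $k=0$, both always hold.
\end{proposition}

For $k=1$ this is a variant of the known factorization of matrix polynomials of constant signature, see \cite{RR}.

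\begin{proof}
If $\Psi=K^*\Theta_pK$ is minimal, then $K(i\omega)$ is surjective for almost every $\omega$, and $i\Theta_p$ has signature zero. This gives (S). Also $\Psi_0=K_0^*\Theta_pK_0$ for a square submatrix $K_0$ of $K$, which gives (N) with $g=\det K_0$. For $k=0$ a minimal factorization exists by linear algebra.

Assume (S). Then $r=2p$, the polynomial $\det\Psi_0$ is even, and $\det\Psi_0(i\omega)=(-1)^p\det(i\Psi_0(i\omega))\ge0$. For $k=1$, scalar spectral factorization gives (N). Now let $k\in\{1,2\}$ and assume both conditions. Put $\rB=\RR[y]$ and $\rF=\RR(y)$.

\emph{Step 1: $\Psi_0$ is hyperbolic over $\rF$.} Let $\theta=y_1^2$. The fixed field $\rF_0$ is $\RR(\theta)$ or $\RR(\theta,y_2/y_1)$. Over $\rF$, the Hermitian matrix $y_1\Psi_0$ is congruent to some $\diag(\alpha_1,\dots,\alpha_r)$ with $\alpha_j\in\rF_0^\times$. Its trace form is
\[
q=\langle1,-\theta\rangle\otimes\langle\alpha_1,\dots,\alpha_r\rangle .
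\]
This form has dimension $4p$ and trivial discriminant. Its Clifford invariant is the class of the quaternion algebra $(\theta,(-1)^p\alpha_1\cdots\alpha_r)$. Up to a norm $ff^*$ from $\rF=\rF_0(\sqrt\theta)$, the second entry equals $(-\theta)^p\det\Psi_0$. This is the norm of $y_1^pg$, so the invariant is trivial.

At an ordering of $\rF_0$ with $\theta>0$, the signature of $q$ is zero. Consider an ordering with $\theta<0$. The real points with $\theta<0$ are the images of the points $y=i\omega$ with $\omega_1\neq0$. By (F5), the signs of the $\alpha_j$ at the ordering are those of the numbers $\alpha_j(i\omega)$ for $\omega$ in a nonempty open set. For almost every such $\omega$, the matrix $\diag(\alpha_j(i\omega))$ is congruent over $\CC$ to $\omega_1\,i\Psi_0(i\omega)$, which has signature zero by (S).

So all signatures of $q$ vanish. By (F4), $q$ is a sum of hyperbolic planes, and so is the trace form of $y_1\Theta_p$. The claim follows from (F3).

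\emph{Step 2: passage to polynomials.} Let $\Psi$ have order $m$. It induces a hyperbolic form $\beta$ on $\mathcal V=\rF^m/\ker\Psi$. Let $\Lambda_0$ be the image of $\rB^m$ in $\mathcal V$. For a $\rB$-submodule $\Lambda$ put $\Lambda^\#=\{v\in\mathcal V:\beta(\Lambda,v)\subset\rB\}$, and call $\Lambda$ integral if $\Lambda\subset\Lambda^\#$. The integral modules containing $\Lambda_0$ lie in the finitely generated module $\Lambda_0^\#$. Choose a maximal one, $\Lambda$.

The module $\Lambda^{\#\#}$ is integral and contains $\Lambda$, so it equals $\Lambda$. Hence $\Lambda$ is the dual of a finitely generated module, and thus the kernel of a map between free modules of finite rank. Since $\rB$ has global dimension at most two, $\Lambda$ is projective. It is free by (F1). Let $\Psi_1$ be its Gram matrix in some basis.

Let $\pi\in\rB$ be irreducible. Let $\rA$ be the principal ideal domain obtained by inverting all polynomials prime to $\pi\pi^*$. By Lemma \ref{lem:pid}, $\rA\Lambda$ lies in an $\rA$-module $\Lambda_1\subset\mathcal V$ with a symplectic basis. On $\Lambda_1\cap\Lambda[1/(\pi\pi^*)]$ the form $\beta$ takes values in $\rA\cap\rB[1/(\pi\pi^*)]=\rB$. By maximality this intersection is $\Lambda$. Every element of $\Lambda_1$ has a multiple by a polynomial prime to $\pi\pi^*$ in the intersection. Therefore $\Lambda_1=\rA\Lambda$, and $\pi$ does not divide $\det\Psi_1$.

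Thus $\Psi_1\in\GL_{2p}(\rB)$. By Theorem \ref{thm:darboux}, $\Lambda$ has a symplectic basis. The matrix $K$ of the map $\rB^m\to\Lambda$ in this basis gives a minimal factorization.
\end{proof}

\section{Stokes-Lagrange subspaces associated with reciprocal operators on a slab}\label{sec:main}

\subsection{Port operators and minimal factorizations}

After increasing $M$, every candidate for a port operator has the form $K(y)Z(s)$.

\begin{proposition}\label{prop:red}
Let $R$ be reciprocal with boundary matrix $\Psi$. Then $R_\partial=K(y)Z(s)$ is a port operator if and only if $R$ has generic rank $n$ and $\Psi=K^*\Theta_pK$ is a minimal factorization.
\end{proposition}

\begin{proof}
By \eqref{eq:green} and the freedom in the boundary values of $Z\xi$, the subspace $\cL$ is isotropic if and only if $\Psi=K^*\Theta_pK$. We assume this identity from now on.

\emph{Necessity.} Suppose that $K$ has generic rank less than $2p$. Choose a polynomial row $q\ne0$ with $qK=0$ and a scalar test function $\varphi\neq0$ on $\RR^k$. The element with $w=0$, $u(a)=0$ and $u(b)=\Theta_p^{-1}q^*(\partial')\varphi$ is nonzero and lies in $\cL^\perp$. This is incompatible with Definition \ref{def:port}.

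Suppose that $R$ has generic rank $r<n$. The kernel of $R(-s,-y)^\top\Theta_n$ over $\RR(s,y)$ has dimension $2n-r>r$. So there are a polynomial column $v$ in this kernel and a polynomial row $q$ with $qR=0$ and $qv\ne0$. For $0\neq\varphi\in C_c^\infty(\Omega)$, the element $(v\varphi,0)$ lies in $\cL^\perp$. Every $(w,u)\in\cL$ satisfies $qw=0$ in the sense of distributions. But $qv\varphi\ne0$, since a nonzero scalar operator with constant coefficients is injective on test functions. Hence $\cL\ne\cL^\perp$.

\emph{Sufficiency.} For almost every $\omega\in\RR^k$, the matrix $K(i\omega)$ is surjective and $\rho(s)=R(s,i\omega)$ has generic rank $n$. Fix such an $\omega$. On $L^2((a,b),\CC^{2n})\times(\CC^{2p})^2$ consider the form
\[
\llbracket c_1,c_2\rrbracket_0=\int_a^bw_1^H\Theta_nw_2\,dz_1-\big[u_1^H\Theta_pu_2\big]_a^b .
\]
Let $\mathcal G_\omega$ consist of the elements
\[
g_\omega(f)=\big(\rho(\partial_1)f,\ K(i\omega)Zf(a),\ K(i\omega)Zf(b)\big),\qquad f\in C_c^\infty(\RR,\CC^n).
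\]
This subspace is isotropic by \eqref{eq:Psi}, and its boundary components take all values. Hence $\mathcal G_\omega^\perp=\mathcal G_\omega+\mathcal N_\omega$, where $\mathcal N_\omega$ consists of the elements of $\mathcal G_\omega^\perp$ of the form $(w,0)$.

Extend such a $w$ by zero to $\RR$. Its Fourier transform satisfies $\rho(i\sigma)^H\Theta_n\hat w(\sigma)=0$ for almost every real $\sigma$. Where $\rho(i\sigma)$ has rank $n$, reciprocity and a dimension count give
\[
\ker\big(\rho(i\sigma)^H\Theta_n\big)=\operatorname{im}\rho(i\sigma),
\]
and the form $v_1^H\Theta_nv_2$ vanishes on this space. By Plancherel's theorem $\mathcal N_\omega$ is isotropic. Therefore $\mathcal G_\omega^\perp$ is isotropic.

Now let $c=(w,u)\in\cL^\perp$, and let $\hat c(\omega)$ be its Fourier transform in $z'$. For fixed $f$, the function $\omega\mapsto\llbracket g_\omega(f),\hat c(\omega)\rrbracket_0$ is bounded by a polynomial times an $L^2$ function. Testing $c$ against the real and imaginary parts of $\xi=f(z_1)\varphi(z')$, for all test functions $\varphi$, shows that it vanishes almost everywhere. Let $f$ run through a countable set that is dense in $C^M([a,b],\CC^n)$. We obtain $\hat c(\omega)\in\mathcal G_\omega^\perp$ for almost every $\omega$.

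Plancherel's theorem in $z'$ now shows that $\cL^\perp$ is isotropic. Thus $\cL\subset\cL^\perp\subset\cL^{\perp\perp}=\cL$. Finally, if $w=0$, then $\hat u(\omega)=0$ almost everywhere, because the boundary components of $\mathcal G_\omega$ take all values.
\end{proof}

\subsection{The rank of the boundary matrix}

The boundary matrix is a generalized Bezoutian. The next lemma is a form of the rank theorem of Anderson and Jury \cite{AJ}; compare the state maps of \cite{SR}. We use the standard facts on minimal realizations from \cite[Chap.~6]{Ka}.

\begin{lemma}\label{lem:rank}
Let $R$ be reciprocal, and let $y\in\CC^k$ be such that $R(\cdot,y)$ and $R(\cdot,-y)$ have generic rank $n$. Let $T$ be a constant invertible matrix with $TR(\cdot,y)=\col(D,N)$, where $\det D\ne0$ and $W=ND^{-1}$ is proper. Let
\[
W(s)=W_\infty+C(sI-F)^{-1}G
\]
be a minimal realization, of dimension $m$. Then $\rank\Psi(y)=m$. Moreover $(sI-F)^{-1}GD(s)=\widetilde XZ(s)$ for a constant matrix $\widetilde X$ of rank $m$ with the same row space as $\Psi(y)$.
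\end{lemma}

\begin{proof}
The matrix $R(-s,-y)^\top\Theta_nT^{-1}$ has generic rank $n$ and annihilates $\col(I,W)$. So it equals $A(s)\,(-W(s)\ \ I)$ with $\det A\ne0$. The left side of \eqref{eq:Psi} is then $A(-\zeta)(W(\eta)-W(-\zeta))D(\eta)$. The resolvent identity gives
\[
Z(\zeta)^\top\Psi(y)Z(\eta)=Y(\zeta)X(\eta),
\]
where
\[
Y(\zeta)=A(-\zeta)C(\zeta I+F)^{-1},\qquad X(\eta)=(\eta I-F)^{-1}GD(\eta).
\]
By observability, the rows of the matrices $Y(\zeta)$ span $\CC^m$ as $\zeta$ varies. Hence the rows of $X$ and the rows of $\Psi(y)Z$ span the same complex vector space of functions of $\eta$. By controllability, the $m$ rows of $X$ are linearly independent over $\CC$. Both assertions follow.
\end{proof}

\begin{definition}
For $y\in\CC^k$ let $\delta(y)$ be the largest degree in $s$ of the $n\times n$ minors of $R(s,y)$. The slab is \emph{non-characteristic} for $R$ if $\delta(y)=\delta$ does not depend on $y$.
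\end{definition}

\begin{note}
Let $R$ have generic rank $n$. Take an $n\times n$ minor of largest total degree, and let $h$ be its homogeneous part of top degree. If $h$ does not vanish at the normal $(1,0,\dots,0)$, then $\delta(y)=\deg h$ for all $y$. Applying this after a rotation, we see that a slab is non-characteristic whenever its normal lies outside the cone $h=0$.
\end{note}

\subsection{Maximally reciprocal operators in any dimension}

\begin{thm}[Stokes-Lagrange subspace]\label{thm:main}
Let $d\ge1$, let $R$ be maximally reciprocal, and let the slab $\Omega$ be non-characteristic for $R$. Then $\delta=2p$ is even, and $R$ has a port operator $R_\partial$ with $2p$ rows. Moreover:
\begin{enumerate}
\item[(i)] as $\xi$ ranges over $C_c^\infty(\RR^d,\RR^n)$, the values of $R_\partial\xi$ on the two faces range over all of $C_c^\infty(\RR^k,\RR^{2p})^2$;
\item[(ii)] the port operators for $R$ are exactly the matrices $U(y)R_\partial(s,y)$, where $U$ is a $2p\times 2p$ polynomial matrix with $U^*\Theta_pU=\Theta_p$.
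\end{enumerate}
\end{thm}

\begin{proof}
Fix $y\in\CC^k$. Permute the rows of $R(\cdot,y)$ into $\col(D,N)$ with $\deg\det D=\delta$. By Cramer's rule $ND^{-1}$ is proper. By maximal reciprocity $D$ and $N$ are right coprime, so a minimal realization of $ND^{-1}$ has dimension $\deg\det D$. Lemma \ref{lem:rank} gives
\[
\rank\Psi(y)=\delta\qquad\text{for all }y\in\CC^k .
\]
By the Nullstellensatz, the minors of $\Psi$ of order $\delta$ generate the unit ideal of $\RR[y]$, while those of higher order vanish. So the cokernel and the image of $\Psi$ are projective, and $\ker\Psi$ is a direct summand of $\RR[y]^{Mn}$. By (F1) this summand and its complement are free. Hence
\[
V^*\Psi V=\diag(\Psi_1,0)
\]
for some $V\in\GL_{Mn}(\RR[y])$ and some $\Psi_1$ of order $\delta$. The polynomial $\det\Psi_1$ has no complex zero, so it is a nonzero constant.

By Theorem \ref{thm:darboux}, $\delta=2p$ and $\Psi_1=G^*\Theta_pG$ with $G\in\GL_{2p}(\RR[y])$. Put $K=(G\ \ 0)V^{-1}$. Then $\Psi=K^*\Theta_pK$, and $K$ has a polynomial right inverse $K^+$. By Proposition \ref{prop:red}, $R_\partial=KZ$ is a port operator. To obtain given port values $u$, prescribe $Z\xi=K^+(\partial')u$ on the faces. This proves (i).

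Let $\Psi=K_1^*\Theta_pK_1$ be another minimal factorization. Since $\Psi(I-K^+K)=0$ and $K_1^*$ is injective, $K_1=UK$ with $U=K_1K^+$. Furthermore $U^*\Theta_pU=(K^+)^*\Psi K^+=\Theta_p$. Conversely, every such $U$ gives a minimal factorization with factor $UK$. Now (ii) follows from Proposition \ref{prop:red}.
\end{proof}

\begin{note}
Applied to $R_2$ of Example \ref{ex:univ}, Theorem \ref{thm:main} gives back Theorem \ref{thm:darboux}. So the algebraic theorem is needed in full. The parameter $\nu$ in Example \ref{ex:plate} is an instance of the freedom in (ii).
\end{note}

\subsection{Arbitrary reciprocal operators in dimension at most three}

\begin{thm}\label{thm:three}
Let $d\le3$, and let $R$ be reciprocal with boundary matrix $\Psi$. Then $R$ has a port operator on the slab if and only if it has generic rank $n$ and $\Psi$ satisfies {\rm(S)} and {\rm(N)}. For $d=2$ condition {\rm(N)} may be omitted, and for $d=1$ both {\rm(S)} and {\rm(N)} may be omitted.
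\end{thm}

\begin{proof}
Combine Propositions \ref{prop:red} and \ref{prop:two}.
\end{proof}

In the plane the criterion holds for all relations with nonnegative energy symbol, whatever the orientation of the strip.

\begin{corr}\label{cor:pos}
Let $d=2$, and let $R$ be reciprocal of generic rank $n$. If $P^HS\ge0$ at all points of $i\RR^2$, then $R$ has a port operator on every strip.
\end{corr}

\begin{proof}
The hypotheses are invariant under rotations, so it suffices to verify (S). Fix a real $\omega$ for which $R(\cdot,\pm i\omega)$ have generic rank $n$. At $y=i\omega$ put $D=P+S$ and $N=P-S$. For imaginary $s$ and all vectors $v$ we have $|Dv|\ge|Rv|\ge|Nv|$. So $\det D\ne0$, and $W=ND^{-1}$ is bounded on the imaginary axis. Thus Lemma \ref{lem:rank} applies, and $F$ has no imaginary eigenvalue.

Since $\Psi(i\omega)$ is skew-Hermitian with the same kernel as $\widetilde X$, it equals $\widetilde X^H\Pi\widetilde X$ with $\Pi$ invertible and skew-Hermitian. Put $X_0(s)=(sI-F)^{-1}G$. Write \eqref{eq:Psi} with $\bar\zeta$ in place of $\zeta$, and multiply by $(D(\zeta)^H)^{-1}$ on the left and by $D(\eta)^{-1}$ on the right. This gives
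\[
\tfrac12\big(W(\eta)-W(\zeta)^H\big)=(\bar\zeta+\eta)X_0(\zeta)^H\Pi X_0(\eta).
\]
Since $sX_0=FX_0+G$, it follows that $X_0(\zeta)^H(F^H\Pi+\Pi F)X_0(\eta)$ is a function of $\zeta$ plus a function of $\eta$. It tends to zero when either variable tends to infinity, so it vanishes. Controllability gives $F^H\Pi+\Pi F=0$.

The form $\Pi$ is therefore invariant under $e^{tF}$, and it vanishes on the stable and on the antistable subspace of $F$. These subspaces are complementary. Hence $i\Pi$ has signature zero.
\end{proof}

\subsection{Sharpness}

We use the operators $R_1$ and $R_2$ of Example \ref{ex:univ}, together with Propositions \ref{prop:red} and \ref{prop:two}.

\begin{example}
Let $d\ge2$ and $\Psi_0=y_1$, which violates (S). Then neither $R_1=\col(1,-sy_1)$ nor $R_2=\col(s,-y_1)$ has a port operator. The first is maximally reciprocal, and for the second the slab is non-characteristic. So neither hypothesis of Theorem \ref{thm:main} can be omitted.
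\end{example}

\begin{example}
Let $d=3$, $h=y_1^2+y_2^2$ and $\Psi_0=\diag(y_1,y_1h)$. Condition (S) holds. The irreducible polynomial $h=h^*$ has even multiplicity in every nonzero $gg^*$, so (N) fails. Thus (N) cannot be omitted for $d=3$.
\end{example}

\begin{example}
Let $d\ge4$ and $\Psi_0=\diag(y_1,y_1h,y_3,y_3h)$, with $h$ as above. Then (S) holds, and (N) holds with $g=y_1y_3h$. We show that $\Psi_0$ has no nonzero isotropic vector over $\RR(y)$. It then has no minimal factorization, and Theorem \ref{thm:three} does not extend to dimension $d$.

Substitute $y_2=v_2y_1$ and $y_3=v_3y_1$, so that $v_2,v_3$ are fixed by the involution and $h=-(1+v_2^2)y_1y_1^*$. An isotropic vector would give polynomials $f_1,\dots,f_4$ in $y_1,v_2,v_3,y_4,\dots,y_k$, not all divisible by $v_3$, with
\[
f_1f_1^*-(1+v_2^2)f_2f_2^*+v_3\big(f_3f_3^*-(1+v_2^2)f_4f_4^*\big)=0 .
\]
The equation $g_1g_1^*=(1+v_2^2)g_2g_2^*$ has only the zero solution, as one sees from the multiplicity of $1+v_2^2$. Setting $v_3=0$ therefore shows that $v_3$ divides $f_1$ and $f_2$. Dividing by $v_3$ and setting $v_3=0$ again shows that it divides $f_3$ and $f_4$, a contradiction.
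\end{example}

\section{Boundary port-Hamiltonian systems on a slab}\label{sec:ham}

Let $R_\partial$ be a port operator for $R$, and let $J$ be an $n\times n$ polynomial matrix with $J(-s,-y)^\top=-J(s,y)$. They define the system
\begin{equation}\label{eq:sys}
\partial_tx=Je,\qquad \col(x,e)=R\xi,\qquad \col(\chi_\partial,\varepsilon_\partial)=R_\partial\xi|_{\partial\Omega}.
\end{equation}
For $M$ large enough, $J(\zeta,-y)^\top+J(\eta,y)=(\zeta+\eta)Z(\zeta)^\top\Gamma(y)Z(\eta)$ with a polynomial matrix $\Gamma$, which describes the power flow through the faces.

Once the port operator is available, the Hamiltonian and its balance are obtained as in \cite{MS,BHLM2}. Since $R_\partial$ is a differential operator, the Hamiltonian
\[
\mathfrak H(\xi)=\frac12\int_\Omega\Big((S\xi)^\top P\xi-\partial_1\big((S_\partial\xi)^\top P_\partial\xi\big)\Big)dz
\]
has a density that is a quadratic form in finitely many derivatives of $\xi$.

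\begin{proposition}
Let $\xi$ be a solution of \eqref{eq:sys} that is continuously differentiable in time with values in $H^N(\Omega,\RR^n)$, where $N$ is sufficiently large in terms of the orders of the operators. Then
\[
\frac{d\mathfrak H}{dt}=\Big[\int_{\RR^k}\Big(\tfrac12(Ze)^\top\Gamma(\partial')Ze-\varepsilon_\partial^\top\partial_t\chi_\partial\Big)dz'\Big]_a^b .
\]
\end{proposition}

\begin{proof}
With $L^2$ inner products, $2\mathfrak H=\langle e,x\rangle-[\langle\varepsilon_\partial,\chi_\partial\rangle]_a^b$. By density, $\xi$ and $\dot\xi$ both generate elements of $\cL$. Isotropy gives
\[
\langle e,\dot x\rangle-[\langle\varepsilon_\partial,\dot\chi_\partial\rangle]_a^b=\langle\dot e,x\rangle-[\langle\dot\varepsilon_\partial,\chi_\partial\rangle]_a^b .
\]
The sum of the two sides is $2\dot{\mathfrak H}$, so each equals $\dot{\mathfrak H}$. Finally $2\langle e,\dot x\rangle=2\langle e,Je\rangle=[\langle Ze,\Gamma Ze\rangle]_a^b$ by the definition of $\Gamma$.
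\end{proof}

\begin{example}
For the nonlocal law and the port variables of Example \ref{ex:nonlocal}, integration by parts gives $\mathfrak H=\frac12\int_\Omega T(\xi^2+\mu|\nabla\xi|^2)\,dz$. The energy ports contribute $\big[\int\mu T\,\xi\,\partial_t\partial_1\xi\,dz'\big]_a^b$ to its rate of change.
\end{example}

\section{Conclusions}

The Stokes-Lagrange theorem of \cite{MS} holds, with differential port variables, on non-characteristic slabs of every dimension. The number of port variables on each face is the normal degree of the maximal minors of $R$. For arbitrary reciprocal operators on slabs of dimension at most three, the only obstructions are the generic rank, a signature and a determinant. In the plane, generic rank $n$ and a nonnegative energy symbol suffice.

Two problems remain open. For $d\ge4$, Proposition \ref{prop:red} reduces existence to a factorization problem, but we have no explicit criterion covering all reciprocal operators. On a curved boundary the tangential operators have variable coefficients and do not commute, so an extension would require a noncommutative counterpart of Theorem \ref{thm:darboux}.

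\end{document}
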